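# Spurious certainty about the index under the constrained Gaussian process prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian monotone single-index model reports a covariate as significant when the credible interval for its index coefficient excludes zero. We ask what such a model reports when no covariate matters. For the constrained Gaussian process prior on the index function, with fixed or log-normal Matérn hyperparameters, the posterior of the index does not stay diffuse. It concentrates on the minimizers of an explicit functional of the covariate distribution. With probability tending to one, some coefficient is declared significant at any fixed level. For elliptical covariates the selected direction is the last principal component, with a sign decided by the noise. This direction also overrides weak true signals. With smoothness 3/2 and log-normal hyperpriors, the sharp threshold for posterior consistency is a signal of size $n^{-2/5}$, whereas least squares is consistent almost down to $n^{-1/2}$.

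**Keywords:** Single-Index Model, Monotonicity, False Discovery, Small Deviations

## 1 Introduction

Single-index models suit periodontal and other health studies because they compress many risk factors into one score. Liu, Pati and Bandyopadhyay (2025) make this score interpretable by requiring the index function $g$ to be increasing. They give $g$ a constrained Gaussian process (GP) prior, normalize the coefficient vector $\beta$ to unit length, and read significance from the credible intervals of its entries. A unit vector cannot vanish. So what does this posterior say about $\beta$ when the covariates have no effect, or only a faint one?

A flat index function fits equally well in all directions, so one might expect a diffuse posterior. We show that the opposite happens. The prior makes flatness expensive, the price depends on the distribution of the index, and the posterior chooses the cheapest direction.

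There are three obstacles. First, the price is a one-sided small deviation probability, and $\beta$ affects only the constant in its exponent. Second, the hyperpriors let the amplitude of the process shrink, while the constraint $g(-1)=0$ forces $g$ to climb before it reaches the data. Last, the cheapest direction need not be unique. In a symmetric design $\beta$ and $-\beta$ tie, so exponential asymptotics cannot tell whether an interval excludes zero.

We treat these in turn. Subadditivity and log-concavity identify the constant. A barycenter inequality shows that the costs of climbing and of staying flat add. Gaussian integration by parts shows that the noise breaks the ties. The contributions are the following.

1. We obtain a large deviation principle for the posterior of $\beta$, with an explicit rate function (Theorem 1).
2. We prove that, under the global null, the probability of at least one false discovery tends to one (Theorem 2).
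3. We find the sharp signal size at which the true direction takes over (Theorem 3).

### 1.1 Literature Review

The constrained GP prior is due to Maatouk and Bay (2017). Neelon and Dunson (2004) and Curtis and Ghosh (2011) observed that truncated normal priors give biased fits on flat regions. The closest work is that of Zhou, Ray, Pati and Bhattacharya (2020). They prove that marginals of banded truncated normal distributions shift mass away from zero, and use this to explain the bias. Their regression has a known scalar covariate, so no direction is being chosen.

Positive results for other monotone priors include Lin and Dunson (2014) and Kim and Mak (2026). Tokdar (2011) and Odin, Bachoc and Lagnoux (2024) study unconstrained GP priors with an unknown projection. Balabdaoui, Durot and Jankowski (2019) analyze least squares in the monotone single-index model. In regular partially identified models the posterior remains spread over the identified set (Moon and Schorfheide, 2012), while random but confident choices between equally wrong models are described by Yang and Zhu (2018). Our model is correctly specified. We know of no earlier description of its index posterior under null or weak signals.

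On the technical side, the subadditivity argument follows the method for small ball constants in Lifshits and Simon (2005). Related processes above a wall appear in Burkhardt (1993) and Ferrari and Spohn (2005). Excluding regions from a posterior through their small prior mass is the method of Castillo (2008).

Section 2 gives the model and the theorems, Section 3 applies them to two designs, and Section 4 concludes. All proofs are in the supplementary material that follows.

## 2 Methodology

### 2.1 The Single Index Model and Its Prior

The fitted model is

$$Y_i=g(\beta^\top X_i)+e_i,\qquad e_i\overset{iid}{\sim}\mathcal N(0,1),\qquad \|\beta\|=1,\qquad i=1,\dots,n,$$

with $\beta\in\mathbb R^p$ and $p$ fixed. Up to units, the Gaussian mixed-effects model of Liu et al. reduces to this one by sufficiency when the covariates are measured per subject, the clusters have equal size, and the slope and variance parameters are known.

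Fix an integer $m\ge1$ and put

$$\alpha=m-\tfrac12,\qquad \gamma=\frac1{1+\alpha}=\frac2{2m+1}.$$

The Matérn process of smoothness $\alpha$ is $\tau W_\theta$, where $B$ is Brownian motion and

$$W_\theta(u)=\int_{-\infty}^u\frac{(u-y)^{m-1}}{(m-1)!}e^{-\theta(u-y)}\,dB(y).$$

In terms of the usual scale $\rho_1$ and range $\rho_2$, we have $\theta=\sqrt{2\alpha}/\rho_2$ and $\tau\propto\rho_1\theta^\alpha$. Given $(\tau,\theta)$, the constrained GP prior is

$$g(u)=\int_{-1}^uf,\qquad f\sim\tau W_\theta\ \text{ conditioned on }W_\theta\ge0\text{ on }I=[-1,1].$$

We consider two treatments of the hyperparameters.

- **(P1)** The pair $(\tau,\theta)$ is fixed. Put $N_n=n^{1/(2m)}$.
- **(P2)** The pair has a density $\pi$ with $\tau^2\log\pi(\tau,\theta)\to0$ as $\tau\downarrow0$, for each $\theta>0$. Put $N_n=n^{1/(2m+1)}$.

In both cases let $\varepsilon_n=(N_n/n)^{1/2}$. Liu et al. take $m=2$ and log-normal priors on $\rho_1^2$ and $\rho_2$. This is (P2), with $\varepsilon_n=n^{-2/5}$. A half-Cauchy prior on $\rho_1$ also gives (P2).

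In practice $f$ is interpolated on $L+1$ equally spaced knots, and positivity is imposed at the knots. For fixed data the likelihood is bounded and continuous, so by dominated convergence that posterior of $\beta$ converges in total variation to ours as $L\to\infty$. The concentration statements below therefore also hold when $L=L_n$ grows sufficiently fast.

We assume the following throughout.

- **(A1)** The $X_i$ are independent copies of $X$, independent of the errors. The covariance of $X$ is nonsingular, and $\|X\|\le1-\ell_0$ for some $\ell_0>0$.
- **(A2)** The data satisfy $Y_i=c+\omega_n g_0(\beta_0^\top X_i)+e_i$. Here $c>0$, $0\le\omega_n\to0$, $\|\beta_0\|=1$, and $g_0\in C^{m+1}(I)$ has $g_0'>0$.
- **(A3)** A priori, $\beta$ is independent of $(g,\tau,\theta)$ and has full support on the sphere.

The global null is $\omega_n=0$. For large $n$ the model is correctly specified, because the true function can be continued monotonically to vanish at $-1$. The normalized grouped horseshoe prior satisfies (A3).

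### 2.2 The Selection Criterion

For a unit vector $b$, let $U=b^\top X$ have essential range $[u_-,u_+]$. Define

$$\ell(b)=1+u_-,\qquad D(b)=\sup_\varphi\int a_\varphi(u)^\gamma\,du,\qquad a_\varphi(u)=\operatorname{Cov}\big(\varphi(U),\mathbb 1\{U>u\}\big),$$

where $\varphi$ runs over nondecreasing functions with $\operatorname{Var}\varphi(U)\le1$. Thus $\ell(b)$ is the room available for $g$ to climb from $0$ to $c$. The quantity $D(b)$ measures the dispersion of the index and scales linearly with $U$.

Let $\kappa\in(0,\infty)$ be the constant of Lemma 2, which depends only on $m$. The criterion is

$$J(b)=\begin{cases}m\,\tau^{1/m}\{\gamma\kappa D(b)\}^{1+1/(2m)}&\text{under (P1)},\\[4pt] \kappa\,\{(2m+1)(m!)^2c^2\}^{1/(2m+1)}\,\dfrac{D(b)}{\ell(b)}&\text{under (P2)}.\end{cases}$$

Write $J_*=\inf J$ and $\mathcal M=\{J=J_*\}$. So $\mathcal M$ is the set of minimizers of $D$ under (P1), and of $D/\ell$ under (P2). It is determined by $m$ and the law of $X$. It does not depend on $\beta_0$, on the prior for $\beta$, or on the particular hyperprior.

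### 2.3 The Posterior of the Index

Let $\Pi_n$ be the posterior. Let $Z_n$ be the marginal likelihood divided by the likelihood of the constant regression function $c$. We write w.h.p. for "with probability tending to one".

**Theorem 1.** *Suppose $\omega_n=o(\varepsilon_n)$. Then $\mathcal M$ is nonempty and compact, $J_*>0$, and $-N_n^{-1}\log Z_n\to J_*$ in probability. For nonempty closed $\mathcal B$, nonempty open $\mathcal O$ and $\eta>0$, w.h.p.*

$$\Pi_n(\beta\in\mathcal B)\le e^{-N_n(\inf_{\mathcal B}J-J_*-\eta)},\qquad \Pi_n(\beta\in\mathcal O)\ge e^{-N_n(\inf_{\mathcal O}J-J_*+\eta)}.$$

*In particular, $\Pi_n\{\operatorname{dist}(\beta,\mathcal M)\ge\eta\}\to0$ in probability.*

For the prior of Liu et al., the cost of the direction $b$ is thus $\kappa(20c^2n)^{1/5}D(b)/\ell(b)$.

The next results use two conditions on the support of $X$.

- **(S1)** For each $j$, the support contains two points that differ only in coordinate $j$.
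- **(S2)** The support has an interior point.

Condition (S1) allows binary and dummy-coded covariates. It is implied by (S2), which is part of the identifiability assumptions of Liu et al.

**Theorem 2.** *Suppose $\omega_n=o(\varepsilon_n)$.*

*(i) Under (S1),*

$$\max_{j\le p}\ \max\{\Pi_n(\beta_j>0),\ \Pi_n(\beta_j<0)\}\to1\quad\text{in probability}.$$

*Hence, at any fixed level, some equal-tailed credible interval excludes zero w.h.p.*

*(ii) Suppose (S2) holds, or $\mathcal M\subset\{b,-b\}$ for some $b$. Let $\bar\beta_n$ be the posterior mean. For every $\eta>0$, both $\Pi_n(\|\beta-\bar\beta_n\|>\eta)$ and $\operatorname{dist}(\bar\beta_n,\mathcal M)$ tend to zero in probability.*

Part (ii) applies even to a spherically symmetric design, where all directions tie. The posterior still collapses to one data-dependent point.

**Theorem 3.** *Assume (S2).*

*(i) If $\omega_n/\varepsilon_n\to\infty$, then $\Pi_n(\|\beta-\beta_0\|\ge\eta)\to0$ in probability for every $\eta>0$.*

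*(ii) If $n\omega_n^2/\log n\to\infty$, then any least squares estimator over unit vectors and nondecreasing functions is consistent for $\beta_0$.*

Suppose that (S2) holds, $\beta_0\notin\mathcal M$, and $(\log n/n)^{1/2}\ll\omega_n\ll\varepsilon_n$. Then $\beta_0$ is consistently estimable, and the posterior is nevertheless certain of a wrong direction. Theorems 1 and 3 together show that the threshold $\varepsilon_n$ is sharp in order.

## 3 Application: Two Covariate Designs

**Corollary.** *Assume either (P1) or (P2).*

*(a) If $X=\Sigma^{1/2}Z$ with $Z$ spherically symmetric, then $\mathcal M$ consists of the unit eigenvectors for the smallest eigenvalue of $\Sigma$.*

*(b) If the coordinates of $X$ are independent, symmetric and of equal variance, and only the first is two-valued, then $\mathcal M=\{\pm(1,0,\dots,0)^\top\}$.*

Case (b) describes a standardized design with one balanced binary covariate, such as gender. Under the global null, the posterior gives that covariate the entire index.

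Suppose in either case that $\mathcal M=\{\pm b\}$, $\omega_n=0$, and the prior for $\beta$ is symmetric. Replacing every $X_i$ by $-X_i$ reflects the posterior and preserves the law of the data. By Theorem 2(ii), the posterior is therefore certain of $b$ or certain of $-b$, each with limiting probability $1/2$.

## 4 Conclusion

Under the constrained GP prior, a credible interval that excludes zero is not by itself evidence that any covariate matters. The posterior finds a direction under the global null, and keeps to such a direction until the signal reaches the order $\varepsilon_n$.

Theorem 1 suggests a safeguard. Give positive prior probability to the constant model, with a continuous positive density for its level. When $\omega_n=o(\varepsilon_n)$, integration over levels within $n^{-1/2}$ of $c$ shows that its marginal likelihood ratio is at least $e^{-o_P(N_n)}$. Its posterior probability therefore tends to one. This removes the false discoveries, although it does not recover weak signals.

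We have treated Gaussian errors of known variance and a fine knot grid. Skew-$t$ errors, unknown variance components and a fixed number of knots are not covered. The results concern null and weak signals, and they do not show that the NHANES findings of Liu et al. are spurious.

# Supplementary Material

Write $N=N_n$ and $\varepsilon=\varepsilon_n$. Put $\tau_n=1$ under (P1) and $\tau_n=N^{-1/2}$ under (P2). In both cases

$$n\varepsilon^2=N,\qquad \tau_n/\varepsilon=N^\alpha,\qquad (n\varepsilon\tau_n)^\gamma=N.\tag{1}$$

Constants $C$ may change from line to line. Vectors in $\mathbb R^n$ carry the Euclidean norm $|\cdot|$.

## S1 The Constrained Gaussian Process

The Cameron–Martin space of $W_\theta$ on $I$ is the Sobolev space $H^m(I)$. Its squared norm $\|h\|_\theta^2$ is the infimum of $\sum_{j=0}^m\binom mj\theta^{2(m-j)}\int_{\mathbb R}(h^{(j)})^2$ over extensions of $h$. Consequently

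$$\|h\|_\theta^2\ge\int_I(h^{(m)})^2+\theta^{2m}\int_Ih^2,\qquad \lim_{\theta\downarrow0}\|h\|_\theta^2=\int_I(h^{(m)})^2.\tag{2}$$

For the limit, extend $h$ by its endpoint Taylor polynomials of degree $m-1$, cut off smoothly at distance $1/\theta$. This adds $O(\theta)$.

The covariance is positive, so rescaling time and applying Slepian's inequality on unit blocks gives

$$\mathbb P(W_\theta\ge0\text{ on }I)\ge e^{-C(1+\theta)}.\tag{3}$$

**Lemma 1.** *Let $W$ be a centered Gaussian element of $L^2$ with Cameron–Martin space $H$. Let $G:L^2\to[0,1]$ be measurable and put $\Phi(r)=\mathbb EG(W+r)$. If $\Phi(r)>0$, then $\bar h=\mathbb E[WG(W+r)]/\Phi(r)$ lies in $H$, and*

$$\log\Phi(r+k)\ge\log\Phi(r)+\langle k,\bar h\rangle_H-\tfrac12\|k\|_H^2\qquad(k\in H).$$

*In particular, $\Phi(r+\bar h)\ge\Phi(r)\exp(\|\bar h\|_H^2/2)$.*

*Proof.* For a square integrable variable $\xi$, the element $\mathbb E[W\xi]$ lies in $H$ and satisfies $\langle k,\mathbb E[W\xi]\rangle_H=\mathbb E[\hat k(W)\xi]$, where $\hat k$ is the Wiener functional of $k$. The Cameron–Martin formula gives

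$$\Phi(r+k)=\mathbb E\big[G(W+r)e^{\hat k(W)-\|k\|_H^2/2}\big].$$

Apply Jensen's inequality under the probability density $G(W+r)/\Phi(r)$. ∎

For a weight $a\ge0$ and a centered Gaussian process $V$ on a compact interval, define

$$G_a(f)=e^{-\int af}\,\mathbb 1\{f\ge0\text{ a.e.}\},\qquad F(V,a)=\sup_{r\in L^2}\mathbb EG_a(V+r).$$

We have $F(sV,a)=F(V,sa)$ for $s>0$, and $F$ decreases in $a$. It also decreases in the covariance operator of $V$, because an independent summand can be conditioned on and absorbed into $r$.

**Lemma 2.** *There is $\kappa\in(0,\infty)$, depending only on $m$, with the following properties for every step function $a\ge0$ on $I$.*

*(a) For each $\eta\in(0,1)$ there is $C$ such that, for all $\lambda,\theta>0$,*

$$-\log F(W_\theta,\lambda a)\ge(1-\eta)\kappa\lambda^\gamma\int a^\gamma-C(1+\theta).$$

*(b) If $a>0$ and $\theta$ is fixed, then $-\lambda^{-\gamma}\log F(W_\theta,\lambda a)$ and $-\lambda^{-\gamma}\log\mathbb EG_{\lambda a}(W_\theta)$ both converge to $\kappa\int a^\gamma$ as $\lambda\to\infty$.*

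*Proof.* **Step 1: the constant.** Let $R(u)=\int_0^u(u-y)^{m-1}dB(y)/(m-1)!$ and $z(T)=F(R|_{[0,T]},1)$. Given the past up to $T$, the process $R(T+\cdot)$ is a polynomial plus an independent copy of $R$. Hence $z(T+T')\le z(T)z(T')$. Since also $z\le1$, the limit

$$\kappa=\lim_{T\to\infty}-T^{-1}\log z(T)$$

exists and is at least $-\log z(1)$.

We have $z(1)<1$, because $G_1(R+r)\le e^{-\xi}\mathbb 1\{\xi\ge0\}$, where $\xi=\int_0^1(R+r)$ is normal with a fixed positive variance. For finiteness, the choice $r=1$ gives $z(T)\ge e^{-2T}\mathbb P(\sup_{[0,T]}|R|\le1)$. This is at least $e^{-CT}$ for $T\ge1$, by scaling and the known estimate

$$-\log\mathbb P\big(\textstyle\sup_{[0,1]}|R|\le\delta\big)=O(\delta^{-1/\alpha})\qquad(\delta\downarrow0)$$

(Li and Linde, 1999). Scaling also gives $F(R|_{[0,d]},\lambda)=z(\lambda^\gamma d)$.

**Step 2: proof of (a).** On $[x,x+d]$ write $W_\theta=P_x+V_x$. Here $P_x$ depends on the noise before $x$ and equals $e^{-\theta u}$ times a polynomial of degree less than $m$, while

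$$V_x(x+u)=e^{-\theta u}\int_0^u\frac{(u-y)^{m-1}}{(m-1)!}e^{\theta y}\,dB(x+y).$$

The covariance operator of the integral lies between those of $R$ and $e^{\theta d}R$. The factor $e^{-\theta u}$ preserves signs and can be absorbed into the weight. Therefore

$$z(\lambda^\gamma e^{\gamma\theta d}d)\le F(V_x,\lambda)\le z(\lambda^\gamma e^{-\gamma\theta d}d).\tag{4}$$

Cut $I$ into at most $C(1+\theta)$ pieces on which $a$ is constant, each with $\theta d\le\eta/2$. Successive conditioning bounds $F(W_\theta,\lambda a)$ by the product of the corresponding factors $F(V_x,\lambda a)$. Now use (4) and the bound $-\log z(T)\ge(1-\eta/2)\kappa T-C$, valid for all $T>0$.

**Step 3: a lower bound for $F$.** Fix $\theta$ and a partition of mesh $d$ on whose pieces $a$ is constant. Patch the processes of Step 2 together to write $W_\theta=V+P$. The pieces of $V$ are independent, and $P$ lies in a fixed finite-dimensional space of bounded functions. Moreover,

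$$\operatorname{Cov}W_\theta\le(1+\eta)\operatorname{Cov}V+(1+\eta^{-1})\operatorname{Cov}P.$$

Let $P'$ be a copy of $(1+\eta^{-1})^{1/2}P$ independent of $V$. For $\lambda\ge1$, the event $\|P'\|_\infty\le1/\lambda$ has probability at least $C^{-1}\lambda^{-C}$. On this event,

$$G_{\lambda a}(f+P'+1/\lambda)\ge e^{-2\int a}G_{\lambda a}(f).$$

Hence $F(W_\theta,\lambda a)\ge C^{-1}\lambda^{-C}F(V,\sqrt{1+\eta}\,\lambda a)$. The last quantity is at least the product over pieces. Apply (4), let $\lambda\to\infty$, and then let $\eta,d\to0$. This gives

$$\limsup_{\lambda\to\infty}-\lambda^{-\gamma}\log F(W_\theta,\lambda a)\le\kappa\int a^\gamma.\tag{5}$$

The argument works on any compact interval.

**Step 4: removing the shift.** On $I'=[-1-\delta,1+\delta]$ define the positive step function

$$a'(x)=\max\{a(u):u\in I,\ |u-x|\le\delta\}.$$

Put $\Phi(r)=\mathbb EG_{\lambda a}(W_\theta+r)$ on $I$. Define $\Phi'$ in the same way with $a'$ on $I'$, and let $F'=\sup\Phi'$.

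Choose $r$ with $\Phi'(r)\ge F'/2$. Let $r_1$ be the mean of $W_\theta+r$ under the density $G_{\lambda a'}(W_\theta+r)/\Phi'(r)$. Then $r_1\ge0$, and $\Phi'(r_1)\ge F'/2$ by Lemma 1. Concavity of $-x\log x$ and (5) give

$$\lambda\int a'r_1=\frac{\mathbb E[-G_{\lambda a'}\log G_{\lambda a'}]}{\Phi'(r)}\le-\log\Phi'(r)\le C\lambda^\gamma.$$

So $\int r_1$ stays bounded as $\lambda\to\infty$.

By stationarity, $\Phi(r_1(\cdot+y))\ge F'/2$ for $|y|\le\delta$. The function $\Phi$ is upper semicontinuous by Fatou's lemma. It is log-concave, being the convolution of a log-concave function with a Gaussian measure (Prékopa's theorem; see Borell, 1974). Its superlevel sets are therefore closed and convex.

Averaging $r_1(\cdot+y)$ against a fixed smooth density on $[-\delta,\delta]$ thus gives $r_2$ with $\Phi(r_2)\ge F'/2$ and $\|r_2\|_\theta\le C$. For every $q>1$, the Cameron–Martin formula and Hölder's inequality yield $\Phi(r_2)\le C_q\Phi(0)^{1/q}$. Use (5) for $F'$, and then let $q\downarrow1$ and $\delta\downarrow0$. This proves (5) with $\Phi(0)$ in place of $F$. Since $\Phi(0)\le F$, part (a) completes the proof of (b). ∎

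**Lemma 3.** *Let $w$ be a positive step function, let $0\le h_n\to h$ in $H^m(I)$, and let $t>0$, with $t=\tau$ under (P1). For every $\eta>0$, the prior probability of*

$$\mathcal A_n=\Big\{\sup_{u\in I}\Big|g(u)-\int_{-1}^u(h_n+\varepsilon w)\Big|\le\eta\varepsilon\Big\}$$

*is at least $e^{-N(\Lambda+o(1))}$, where*

$$\Lambda=\alpha(\gamma\kappa)^{1+1/\alpha}t^{1/\alpha}\int_Iw^{-1/\alpha}+\frac{\mathbb 1_{\rm (P2)}}{2t^2}\int_I(h^{(m)})^2.$$

*Proof.* First condition on $\tau=t\tau_n$ and on a fixed $\theta$. Put $\delta=\varepsilon/\tau$, and define $\lambda$ and $a$ by $\lambda^{\gamma-1}=\delta$ and $\gamma\kappa a^{\gamma-1}=w$. By (1), $\lambda^\gamma=t^{1/\alpha}N$.

Let $\mu$ be the law of $W_\theta$ tilted by $G_{\lambda a}$. For a step function $\phi$ and small real $y$, Lemma 2(b) gives

$$\lambda^{-\gamma}\log\int e^{-y\lambda\int\phi W}\,d\mu(W)\to-\kappa\int\{(a+y\phi)^\gamma-a^\gamma\}.$$

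The limit has derivative $-\int\phi w$ at $y=0$. Chernoff's bound shows that $\delta^{-1}\int\phi W\to\int\phi w$ in $\mu$-probability. Taking indicators for $\phi$ and using monotonicity of the primitives, we get $\mu(\mathcal D)\to1$ for

$$\mathcal D=\Big\{W\ge0,\ \sup_u\Big|\int_{-1}^u(W/\delta-w)\Big|\le\eta\Big\}.$$

Apply Lemma 1 to $G=G_{\lambda a}\mathbb 1_{\mathcal D}$ at $r=0$. By Lemma 2(b), both $\log\Phi(0)$ and $\log\sup\Phi$ equal $-\kappa\lambda^\gamma\int a^\gamma+o(N)$. Hence $\|\bar h\|_\theta^2=o(N)$. The shift $k=-h_n/\tau$ has $\|k\|_\theta^2=O(N)$, so

$$\log\Phi(k)\ge-\kappa\lambda^\gamma\int a^\gamma-\frac{\|h_n\|_\theta^2}{2\tau^2}-o(N).$$

On $\mathcal D$ we have $\lambda\int aW\ge\lambda^\gamma(\gamma\kappa\int a^\gamma-C\eta)$, with $C$ depending only on $a$. Therefore

$$\log\mathbb P(W_\theta-h_n/\tau\in\mathcal D)\ge-\lambda^\gamma\Big\{(1-\gamma)\kappa\int a^\gamma+C\eta\Big\}-\frac{\|h_n\|_\theta^2}{2\tau^2}-o(N).$$

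The term $C\eta$ can be dropped because the event increases with $\eta$. The event implies both $W_\theta\ge0$ and $\mathcal A_n$, so conditioning on positivity only raises its probability. Since

$$(1-\gamma)\kappa\int a^\gamma=\alpha(\gamma\kappa)^{1+1/\alpha}\int w^{-1/\alpha},$$

this proves the lemma under (P1).

Under (P2), fix $\eta'>0$. By (2), the conditional probability is eventually at least $e^{-N(\Lambda+\eta')}$ whenever $t'=\tau/\tau_n$ is near $t$ and $\theta$ is small. The density of $(t',\theta)$ is $\tau_n\pi(t'\tau_n,\theta)=e^{o(N)}$ at each point. Fatou's lemma now shows that $e^{N(\Lambda+2\eta')}\Pi(\mathcal A_n)\to\infty$. ∎

## S2 The Selection Criterion

**Lemma 4.** *The supremum defining $D(b)$ is attained by a function $\psi_b$ for which $\psi_b(U)$ has mean zero and variance one. It is strictly increasing and continuous from $[u_-,u_+]$ to $[-\infty,\infty]$. Its derivative is bounded away from zero, and*

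$$\int_{u_-}^{u_+}(\psi_b')^{-1/\alpha}=D(b)^{1+1/\alpha}.$$

*Let $\psi_{b,k}$ have derivative $\min(\psi_b',k)$ on $(u_-,u_+)$ and zero elsewhere, centered under $U$. Then $\operatorname{Var}\psi_{b,k}(U)\le1$, $\psi_{b,k}(U)\to\psi_b(U)$ in $L^2$, and $\int a_{\psi_{b,k}}^\gamma\to D(b)$.*

*Proof.* Write $D=D(b)$. The admissible centered variables $\varphi(U)$ form a closed bounded convex subset of $L^2$. Since $0\le a_\varphi\le1/2$, and $a_\varphi$ vanishes outside the range, dominated convergence makes the objective weakly continuous. Thus a maximizer $\varphi_*$ exists.

Put $a=a_{\varphi_*}$. As $\varphi_*(U)$ is not constant, $a$ is positive on $(u_-,u_+)$. It is also unimodal, so it is bounded below on compact subintervals.

Differentiate the objective along the segment from $\varphi_*$ to another admissible function. Monotone convergence of the difference quotients gives

$$\int a^{\gamma-1}a_\varphi\le D\operatorname{sd}\varphi(U)\tag{6}$$

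for all nondecreasing $\varphi$ with $\varphi(U)\in L^2$.

Define $\psi'=a^{\gamma-1}/D$ on $(u_-,u_+)$, and let $\psi_k$ be the truncations. Hoeffding's identity $\operatorname{Cov}(\varphi(U),\psi_k(U))=\int\psi_k'a_\varphi$ and (6) give

$$\operatorname{Var}\psi_k(U)\le\int\psi'a_{\psi_k}\le\operatorname{sd}\psi_k(U).$$

Hence $\operatorname{Var}\psi_k(U)\le1$. The increments of $\psi_k$ increase to those of $\psi$. So $\operatorname{Var}\psi(U)\le1$, and the centered variables converge in $L^2$.

Finally, $\operatorname{Cov}(\varphi_*(U),\psi(U))=\int\psi'a=1$. Equality in the Cauchy–Schwarz inequality shows that $\psi(U)=\varphi_*(U)$ after centering, with variance one. The remaining claims follow from $a\le1/2$, from $(1-\gamma)/\alpha=\gamma$, and from dominated convergence. ∎

We also need the cost of climbing. Suppose $h\in H^m$ has integral $c$ on $[-1,-1+\ell]$, and its derivatives of orders $0,\dots,m-1$ vanish at $-1+\ell$. Taylor's formula gives

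$$c=(-1)^m\int_{-1}^{-1+\ell}\frac{(1+u)^m}{m!}\,h^{(m)}(u)\,du.$$

By the Cauchy–Schwarz inequality,

$$\frac12\int_{-1}^{-1+\ell}(h^{(m)})^2\ge A(\ell):=\frac{(2m+1)(m!)^2c^2}{2\ell^{2m+1}}.\tag{7}$$

Equality holds when $(-1)^mh^{(m)}\propto(1+u)^m$. This extremal function is nonnegative. We extend it by zero and call it $h_\ell$.

Define $s=s(b)>0$ and $t=t(b)>0$ by

$$s^2=\gamma\kappa D(b)(st)^\gamma,\qquad\text{with }t=\tau\text{ under (P1), and }s^2t^2=2A(\ell(b))\text{ under (P2)}.$$

Direct substitution gives $J(b)=ms^2+\mathbb 1_{\rm (P2)}A/t^2$, where $A=A(\ell(b))$. It also gives the two identities

$$ms^2=\tfrac12s^2+\alpha\{\gamma\kappa D(b)\}^{1+1/\alpha}(t/s)^{1/\alpha}=\kappa D(b)(st)^\gamma-\tfrac12s^2.\tag{8}$$

Under (P2), $t$ minimizes $t'\mapsto\kappa D(b)(st')^\gamma+A/t'^2$, since it is the only critical point. Finally, put $\Psi_b(x)=s(b)\psi_b(b^\top x)$.

## S3 The Marginal Likelihood

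Write $v=(g(\beta^\top X_i)-c)_{i\le n}$, and let $v_0=(\omega_ng_0(\beta_0^\top X_i))_{i\le n}$ be its true value. The likelihood ratio against the constant $c$ is

$$L_n=\exp\{\langle v,v_0+e\rangle-|v|^2/2\}.$$

Let $\mathcal K_n$ be the set of vectors $(\varphi(b^\top X_i))_{i\le n}$ with $\varphi$ nondecreasing and $\|b\|=1$. It is a symmetric cone that contains $v$ and $v_0$. Put

$$\zeta_n=\sup\{|\langle x,e\rangle|:x\in\mathcal K_n,\ |x|\le1\}.$$

**Lemma 5.** *We have $\mathbb E(\zeta_n^2\mid X_1,\dots,X_n)\le C\log n$ for $n\ge2$.*

*Proof.* The hyperplanes $b^\top(X_i-X_j)=0$ have $O(n^{2p})$ faces. So $\mathcal K_n$ is covered by $O(n^{2p})$ permuted copies of the isotonic cone. The norm of the projection of $e$ on one copy is $1$-Lipschitz in $e$ and has second moment $\sum_{j\le n}1/j$ (Amelunxen et al., 2014). Gaussian concentration and a union bound finish the proof. ∎

If $\omega_n=o(\varepsilon)$, Lemma 5 gives the following for every fixed $K>0$:

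$$\sup_{|v|\le K\sqrt N}\big|\log L_n+|v|^2/2\big|=o_P(N),\qquad \sup_{|v|>K\sqrt N}L_n\le e^{-K^2N/4}\ \text{ w.h.p.}\tag{9}$$

The function $J$ is bounded, because $D\le2$ and $\ell\ge\ell_0$. We fix $K$ with $K^2/4>\sup J+2$.

**Lemma 6.** *For every $b$, every neighborhood $\mathcal V$ of $b$ and every $\eta>0$, w.h.p.*

$$\int_{\beta\in\mathcal V}e^{-|v|^2/2}\,d\Pi\ge e^{-N(J(b)+\eta)}.$$

*Proof.* Start from the function equal to $s\min(\psi_b',k)$ on $(u_-,u_+)$ and to $sk$ elsewhere in $I$. Take $k$ large, and approximate it in $L^1$ by a step function $w$ with the same positive bounds. Write $\Gamma(u)=\int_{-1}^uw$. By Lemma 4, for any $\eta'>0$ we can arrange that

$$\operatorname{Var}\Gamma(U)\le s^2+\eta',\qquad \int_Iw^{-1/\alpha}\le s^{-1/\alpha}D(b)^{1+1/\alpha}+\eta'.$$

Take $\ell'<\ell(b)$ close to $\ell(b)$, and put $h_n=(1-\varepsilon\,\mathbb E\Gamma(U)/c)h_{\ell'}$. For $\beta$ near $b$, every index exceeds $-1+\ell'$. On the event $\mathcal A_n$ of Lemma 3, $v_i/\varepsilon$ is then uniformly close to $\Gamma(\beta^\top X_i)-\mathbb E\Gamma(U)$.

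The function $\Gamma$ is Lipschitz. If the tolerance in $\mathcal A_n$ and the neighborhood of $b$ are small, the law of large numbers gives $|v|^2\le(s^2+2\eta')N$ w.h.p., uniformly on this event. The neighborhood has a fixed positive prior mass. Lemma 3, equality in (7), and the first identity in (8) prove the claim. ∎

**Lemma 7.** *For every $b$ and $\eta>0$ there is an open neighborhood $\mathcal V$ of $b$ such that, w.h.p.,*

$$\int_{\beta\in\mathcal V,\ |v|\le K\sqrt N}\exp\Big\{-\tfrac12|v|^2+\tfrac14|v-\varepsilon\Psi_b|^2\Big\}\,d\Pi\le e^{-N(J(b)-\eta)}.$$

*Here $\Psi_b$ stands for the vector $(\Psi_b(X_i))_{i\le n}$.*

*Proof.* We prove the bound with an error in the exponent that vanishes as an auxiliary $\delta\downarrow0$. Write $D=D(b)$.

**Step 1: linearization.** Choose $\psi=\psi_{b,k}$ with $\mathbb E\{s\psi(U)-\Psi_b(X)\}^2<\delta$ and $\int a_\psi^\gamma>D-\delta$. Let $z$ be the vector $(\psi(\beta^\top X_i))_i$, centered by its sample mean. Then

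$$\langle v,z\rangle=n\int_If\,a_{n,\beta},\qquad a_{n,\beta}(u)=\frac1n\sum_iz_i\mathbb 1\{\beta^\top X_i>u\}.$$

Both $a_{n,\beta}$ and $a_\psi$ are nonnegative and unimodal.

Choose points $u_-<u_0<\dots<u_q<u_+$ that are not atoms of $U$, with $u_0<u_-+\delta$. If the partition is fine enough, there is a step function $a\ge0$ with the following properties: it vanishes off $[u_0,u_q]$, on each cell it lies strictly below both endpoint values of $a_\psi$, and $\int a^\gamma\ge D-2\delta$.

We have $|\beta^\top X-U|\le\|\beta-b\|$, and $\psi$ is bounded and Lipschitz. For a small enough $\mathcal V$, the law of large numbers therefore gives the following w.h.p., simultaneously for all $\beta\in\mathcal V$:

- the values $a_{n,\beta}(u_j)$ are close to $a_\psi(u_j)$, so $a_{n,\beta}\ge a$ by unimodality;
- $|z|^2\le(1+\delta)n$ and $|sz-\Psi_b|^2\le2\delta n$;
- a fixed positive fraction of the indices lies below $u_0$, and another lies above $u_q$.

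Now use $\frac14|v-\varepsilon\Psi_b|^2\le\frac12|v-\varepsilon sz|^2+\frac12\varepsilon^2|sz-\Psi_b|^2$. The exponent in the lemma is at most

$$-n\varepsilon s\int af+\{(1+\delta)s^2/2+\delta\}N.\tag{10}$$

By the third item and monotonicity of $g$, the bound $|v|\le K\sqrt N$ places $f$ in the closed convex set

$$\mathcal C_n=\Big\{f\ge0:\ \int_{-1}^{u_0}f\ge c-C_1\varepsilon,\quad\int_{-1}^{u_q}f\le c+C_1\varepsilon\Big\},$$

for a constant $C_1$. It remains to bound the deterministic quantity

$$Q(\tau,\theta)=\int e^{-n\varepsilon s\int af}\,\mathbb 1_{\mathcal C_n}(f)\,d\Pi(f\mid\tau,\theta).$$

**Step 2: fixed hyperparameters.** Put $\lambda=n\varepsilon s\tau$ and $t'=\tau/\tau_n$, so that $\lambda^\gamma=(st')^\gamma N$ by (1). Under (P1) we have $t'=t$, and Lemma 2(a) gives

$$-\log Q\ge(1-\delta)\kappa(D-2\delta)(st)^\gamma N-C.$$

Together with (10) and the second identity in (8), this proves the lemma.

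**Step 3: random hyperparameters.** For large $n$, every $f\in\mathcal C_n\cap H^m(I)$ satisfies

$$\tfrac12\int_I(f^{(m)})^2\ge A':=A(1+u_0)-\delta,\qquad \int_If^2\ge c^2/4.\tag{11}$$

The second bound follows from the Cauchy–Schwarz inequality. Suppose the first failed along a sequence. That sequence would be bounded in $H^m[-1,u_q]$, since its $L^1$ norms and the $L^2$ norms of its $m$-th derivatives are bounded. A weak limit would vanish on $[u_0,u_q]$ and have integral $c$ on $[-1,u_0]$. This contradicts (7).

Apply Lemma 1 at $r=0$ to $G(W)=G_{\lambda a}(W)\mathbb 1_{\mathcal C_n}(\tau W)$. By convexity, $\tau\bar h\in\mathcal C_n$. Thus (2), (3), (11) and Lemma 2(a) give

$$-\log Q\ge N\Big\{(1-\delta)\kappa(D-2\delta)(st')^\gamma+\frac{A'}{t'^2}\Big\}+\frac{c^2\theta^{2m}}{8\tau^2}-C(1+\theta).\tag{12}$$

Uniformly in $\theta$, the last two terms sum to at least $-C(1+\tau^{1/\alpha})$. For $\tau\le1$ this is $O(1)$. As $\delta\downarrow0$, the minimum over $t'$ of the expression in braces tends to $J(b)+s^2/2$.

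For $\tau>1$, apply Lemma 1 instead to $G(W)=\mathbb 1_{\mathcal C_n}(\tau W)$. For every $\lambda'>0$,

$$G(W)\le e^{2C_1\lambda'\varepsilon/\tau}\,G_{\lambda'\mathbb 1_{[u_0,u_q]}}(W).$$

Take $\lambda'^{\,\gamma}=y(\tau/\varepsilon)^{1/\alpha}$, so that $\lambda'\varepsilon/\tau=y^{1+\alpha}(\tau/\varepsilon)^{1/\alpha}$. For a small fixed $y>0$, the argument that led to (12) gives

$$-\log Q\ge c_1(\tau/\varepsilon)^{1/\alpha}-C(1+\tau^{1/\alpha})$$

with $c_1>0$. For large $n$ this is at least $c_1\varepsilon^{-1/\alpha}/2$, uniformly over $\tau>1$ and $\theta>0$. Under (P2), $\varepsilon^{-1/\alpha}/N\to\infty$.

Integrating over the hyperprior and using (10) completes the proof. ∎

## S4 Proofs of the Main Results

**Proof of Theorem 1.** Let $Z_n(\mathcal V)=\int_{\beta\in\mathcal V}L_n\,d\Pi$. By (9) and the choice of $K$, Lemmas 6 and 7 give two statements for each $b$ and $\eta\in(0,1)$.

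- Every neighborhood $\mathcal V$ of $b$ has $Z_n(\mathcal V)\ge e^{-N(J(b)+\eta)}$ w.h.p.
- Some open neighborhood $\mathcal V$ of $b$ has $Z_n(\mathcal V)\le e^{-N(J(b)-\eta)}$ w.h.p.

Applying the first statement at points of the neighborhood in the second shows that $J$ is lower semicontinuous. Since $J>0$ everywhere, $\mathcal M$ is nonempty and compact, and $J_*>0$.

The first statement gives the lower bound on $Z_n(\mathcal O)$. The second, with a finite subcover, gives the upper bound on $Z_n(\mathcal B)$. Applied to the whole sphere, these bounds determine $Z_n$. Dividing proves the theorem. ∎

**Proof of Theorem 2.** Let $(\beta,v)$ and $(\beta',v')$ be two independent posterior draws.

First, we show that their fitted vectors are close. Let $\Pi_n^K$ be the posterior restricted to $|v|\le K\sqrt N$. By (9) and Theorem 1, its total variation distance from $\Pi_n$ tends to zero in probability. The restriction does not involve $e$. Hence the mean $\bar v$ of $v$ under $\Pi_n^K$ is a bounded smooth function of $e$, whose Jacobian is the covariance matrix of $v$. Conditionally on the covariates, Gaussian integration by parts gives

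$$\mathbb E\operatorname{tr}\operatorname{Cov}_{\Pi_n^K}(v)=\mathbb E\langle e,\bar v\rangle\le K\sqrt N\,\mathbb E\zeta_n\le C\sqrt{N\log n}=o(N).$$

Therefore, for every $\delta>0$,

$$\Pi_n^{\otimes2}\big(|v-v'|>\delta\sqrt N\big)\to0\quad\text{in probability}.\tag{13}$$

Second, we transfer this to the directions. Define

$$\mathcal T=\{(b,b')\in\mathcal M^2:\ \Psi_b(X)=\Psi_{b'}(X)\text{ a.s.}\}.$$

We claim that every pair $(b,b')\notin\mathcal T$ has a product neighborhood whose $\Pi_n^{\otimes2}$-mass tends to zero. If $b$ or $b'$ is outside $\mathcal M$, this follows from Theorem 1.

Otherwise, put $\Delta^2=\mathbb E\{\Psi_b(X)-\Psi_{b'}(X)\}^2>0$. Choose $\eta$ with $8\sqrt\eta<\Delta/4$, and take $\mathcal V,\mathcal V'$ from Lemma 7. That lemma, (9) and Theorem 1 give

$$\Pi_n\big(\beta\in\mathcal V,\ |v-\varepsilon\Psi_b|^2>16\eta N\big)\to0,$$

and likewise for $b'$. The law of large numbers gives $\varepsilon|\Psi_b-\Psi_{b'}|/\sqrt N\to\Delta$. Up to vanishing posterior mass, $(\beta,\beta')\in\mathcal V\times\mathcal V'$ therefore forces $|v-v'|>\Delta\sqrt N/2$. The claim follows from (13). By compactness,

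$$\Pi_n^{\otimes2}\{(\beta,\beta')\in\mathcal O\}\to1\quad\text{for every open }\mathcal O\supset\mathcal T.\tag{14}$$

Third, we describe $\mathcal T$. If $(b,b')\in\mathcal T$, the continuity in Lemma 4 makes $\Psi_b$ and $\Psi_{b'}$ agree on the whole support of $X$. Strict monotonicity then gives

$$\operatorname{sign}b^\top(x-x')=\operatorname{sign}b'^\top(x-x')\quad\text{for all support points }x,x'.\tag{15}$$

Under (S1), equation (15) gives $\operatorname{sign}b_j=\operatorname{sign}b'_j$ for every $j$. So (14) applies to

$$\mathcal O=\{(b,b'):\text{ for each }j,\ |b_j|<p^{-1/2}\text{ or }b_jb_j'>0\}.$$

By Fubini's theorem, some unit vector $\hat b$ has a section of $\mathcal O$ whose posterior mass is at least that of $\mathcal O$. It has a coordinate with $|\hat b_j|\ge p^{-1/2}$, and then $\Pi_n(\hat b_j\beta_j>0)\to1$. This proves (i).

Under either hypothesis of (ii), equation (15) forces $b=b'$. Taking $\mathcal O=\{\|b-b'\|<\eta\}$ in (14) shows that the posterior variance of $\beta$ tends to zero. Theorem 1 locates the mean near $\mathcal M$. ∎

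**Proof of Theorem 3.** We first show that for each $\eta>0$ there is $\delta>0$ such that, w.h.p.,

$$|v-v_0|\ge\delta\sqrt n\,\omega_n\quad\text{for all nondecreasing }g\text{ and all }\|\beta-\beta_0\|\ge\eta.\tag{16}$$

Fix $b\ne\beta_0$. By (S2), there are interior support points $x,x'$ with $x'-x$ a positive multiple of $b-\beta_0$. They satisfy $b^\top x'>b^\top x$ and $\beta_0^\top x'<\beta_0^\top x$. These inequalities persist on small balls around $x$ and $x'$, for all $\beta$ near $b$.

W.h.p. we can form order $n$ disjoint pairs of observations, with one member in each ball. Along each pair $v$ does not decrease, while $v_0$ falls by at least a fixed multiple of $\omega_n$. Each pair therefore contributes at least a fixed multiple of $\omega_n^2$ to $|v-v_0|^2$. A finite subcover proves (16).

Under either hypothesis of the theorem, Lemma 5 gives $\zeta_n=o_P(\sqrt n\,\omega_n)$. Also $|v_0|\le C\sqrt n\,\omega_n$, and

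$$|\langle e,v-v_0\rangle|\le\zeta_n\big(|v-v_0|+2|v_0|\big).\tag{17}$$

A least squares fit $\hat v$ satisfies $|\hat v-v_0|^2\le2\langle e,\hat v-v_0\rangle$. So $|\hat v-v_0|=o_P(\sqrt n\,\omega_n)$, and (16) proves (ii).

For (i), use the likelihood ratio against the truth, $\exp\{\langle e,v-v_0\rangle-|v-v_0|^2/2\}$. By (16) and (17), it is at most $e^{-\delta^2n\omega_n^2/4}$ on $\{\|\beta-\beta_0\|\ge\eta\}$, w.h.p.

For the denominator, apply Lemma 3 with $w=1$ and

$$h_n=\{1+\omega_ng_0(-1)/c\}\,h_{\ell_0}+\omega_ng_0'.$$

The primitive of $h_n$ equals $c+\omega_ng_0(u)$ for $u\ge-1+\ell_0$. Since $\varepsilon=o(\omega_n)$, the event $\mathcal A_n$ together with a small fixed neighborhood of $\beta_0$ gives $|v-v_0|\le\delta\sqrt n\,\omega_n/4$. This set has prior mass at least $e^{-CN}=e^{-o(n\omega_n^2)}$. By (17), the denominator is at least $e^{-\delta^2n\omega_n^2/8}$ w.h.p., which proves (i). ∎

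**Proof of the Corollary.** In (a), $b^\top X$ has the law of $\sigma_bZ_1$, where $\sigma_b^2=b^\top\Sigma b$. Thus $D(b)$ is proportional to $\sigma_b$, and $\ell(b)$ decreases in $\sigma_b$. Both criteria are minimized exactly where $\sigma_b$ is.

In (b), every index has the same standard deviation $\sigma$. For $\varphi(u)=u/\sigma$ we have $\int a_\varphi=\sigma$ and $a_\varphi\le1/2$. Hence $D(b)\ge2^{1-\gamma}\sigma$. Equality requires $a_\varphi=1/2$ almost everywhere on the range, which by the Cauchy–Schwarz inequality forces the index to be two-valued.

Conversely, an index equal to $\pm\sigma$ has $D(b)\le2\sigma\cdot2^{-\gamma}$, so it attains the bound. Symmetry gives $\ell(b)\le1-\sigma$, with equality for such an index. Finally, a sum of two or more independent nondegenerate variables takes at least three values. So the index is two-valued only for $b=\pm(1,0,\dots,0)^\top$. ∎
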